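# Necessary and Sufficient Conditions on the Regression Function for a Rate of Convergence in Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**—Devroye proved that no discrimination rule approaches the Bayes risk at a guaranteed rate, and concluded that conditions on the regression function are indispensable. We determine which conditions suffice when the distribution of $X$ is unrestricted and constants may depend upon the distribution. Let $F$ be any class of regression functions with a Borel parametrization. Some rule has a rate of convergence over $F$ if and only if there is a growth law, relating the size of a node to its margin, for which $F$ shatters no infinite tree. If $F$ shatters no tree at all, every subexponential rate is attainable. Otherwise the trees define a dimension $p\in[0,\infty]$. When additional label noise, depending upon $X$, is allowed, the optimal exponent of convergence is exactly $1/(2+p)$. Without such noise it lies between $1/(2+p)$ and $1/p$, and both values occur when $1<p<\infty$. For continuous parametrizations, a rate exists exactly when $F$ is a countable union of classes that have finite shattering dimension at every margin.

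**Index Terms**—Bayes risk, discrimination rule, individual rates of convergence, label noise, regression function, shattering.

## I. Introduction

Our purpose is to decide which assumptions about the regression function alone allow a discrimination rule to approach the Bayes risk at a guaranteed rate.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with a common law on $\mathbb R^d\times\{-1,1\}$. This law is described by the distribution $\mu$ of $X$ and the *regression function* $f(x)=E(Y\mid X=x)$. A *rule* is a sequence of universally measurable maps $g_n$ that guess $Y$ from $X$ and the $n$ observations. Its probability of error $R_n$ and the Bayes risk $R^*$ satisfy

$$R_n-R^*=E\int |f|\,I_{[g_n\ne \operatorname{sign}f]}\,d\mu .\tag{1}$$

A *rate* is a positive sequence $\phi_n\to0$. It is *attainable* on a family of distributions if one rule has $R_n-R^*=O(\phi_n)$ for each member of the family. The implied constant may depend upon the member.

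A class $F=\{f_\theta:\theta\in\Theta\}$ is *admissible* if $\Theta$ is a nonempty Polish space and $(\theta,x)\mapsto f_\theta(x)\in[-1,1]$ is Borel. We attach two families to $F$, with $\mu$ arbitrary in both.

- $D(F)$ consists of the distributions with a regression function in $F$.
- $N(F)$ consists of the distributions with a regression function $wf$, where $f\in F$ and $w:\mathbb R^d\to[0,1]$ is Borel.

Thus $N(F)\supseteq D(F)$ is obtained by flipping each label with an unknown probability $(1-w(X))/2\le\frac12$.

Devroye [10] showed that no rate is attainable when $f$ is unrestricted, even if the density of $X$ is fixed. Rates for particular smoothness classes are well understood, in the minimax sense [16] and for fixed distributions [3]. For arbitrary classes of $\pm1$-valued functions, Bousquet et al. [8], continuing work of Antos and Lugosi [4], showed that the optimal noiseless rate is exponential, $1/n$, or arbitrarily slow. Partially defined classifiers are treated in [12] and noiseless regression in [5]. Hanneke and Moran [11] allow arbitrary noise and compete with the best member of a $\pm1$-valued class. They find four possible rates.

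These classifications do not describe a general real-valued class under noise. There the complexity of the Bayes decision may increase as $f$ approaches zero, while the cost of an error decreases. We measure the balance between the two effects by trees.

In a *tree*, each node $v$ carries a nonempty finite set $S_v\subset\mathbb R^d$ and a *margin* $\gamma_v>0$. It has one child for each *pattern* $\sigma\in\{-1,1\}^{S_v}$. The root has depth 1. The class $F$ *shatters* the tree if, for every infinite branch, there is one $f\in F$ such that

$$\sigma(x)f(x)>\gamma_v,\qquad x\in S_v,\tag{2}$$

at every node $v$ of the branch, where $\sigma$ is the pattern by which the branch leaves $v$. A *$\phi$-tree* is a tree in which every node $v$, of depth $j$ say, has an integer $n=n(v)$ with

$$\gamma_v\ge j\phi_n,\qquad |S_v|\ge jn\phi_n^2 .\tag{3}$$

*Theorem 1:* Let $F$ be admissible and let $\phi$ be a rate.

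a) If $F$ shatters a $\phi$-tree, then $\phi$ is not attainable on $N(F)$.

b) If $F$ shatters no $\phi$-tree and $\inf_n n\phi_n^2>0$, then the rate $\phi_{n'}$ is attainable on $N(F)$, where $n'=\lceil n/\log^2(n+2)\rceil$.

c) If $F$ shatters no tree and $\log(1/\phi_n)=o(n)$, then $\phi$ is attainable on $N(F)$.

*Theorem 2:* For admissible $F$, the following are equivalent:

1. some rate is attainable on $D(F)$;
2. some rate is attainable on $N(F)$;
3. there is a rate $\phi$ for which $F$ shatters no $\phi$-tree.

Moreover, a nonincreasing rate with $\phi_n=O(\phi_{n^2})$ is attainable on $D(F)$, or on $N(F)$, if and only if $F$ shatters no $\phi$-tree.

If $F$ shatters some tree, define its *dimension* $p$ as the supremum of the $q\ge0$ for which it shatters a tree satisfying

$$\gamma_v\le 1/\operatorname{depth}(v),\qquad |S_v|\ge\gamma_v^{-q}\quad\text{for all }v.\tag{4}$$

Margins can always be lowered, so $q=0$ qualifies. Let $\alpha_D$ and $\alpha_N$ be the suprema of the $\alpha>0$ for which $n^{-\alpha}$ is attainable on $D(F)$ and on $N(F)$, with $\sup\emptyset=0$.

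*Theorem 3:* If $F$ is admissible and shatters some tree, then

$$\alpha_N=\frac1{2+p},\qquad \frac1{2+p}\le\alpha_D\le\frac1p .$$

For each $p\in(1,\infty)$ there are two admissible classes of dimension $p$ that shatter the same trees, one with $\alpha_D=1/(2+p)$ and the other with $\alpha_D=1/p$.

For a class $G$, let $V(G,\gamma)$ be the supremum of the sizes of the finite sets on which $G$ realizes every pattern with margin $\gamma$, as in (2). This is the shattering dimension of [1], [13], restricted to the decision level zero.

*Theorem 4:* Let $F$ be admissible, with $f_\theta(x)$ jointly continuous in $(\theta,x)$. Some rate is attainable on $D(F)$ if and only if $F$ is a countable union of classes $G$ with $V(G,\gamma)<\infty$ for all $\gamma>0$. If $F$ shatters some tree, then $p$ is the infimum of the $q>0$ for which $F$ is a countable union of classes with $V(G,\gamma)=O(\gamma^{-q})$. For these $F$, the lower bounds on $R_n-R^*$ in Theorems 1–3 can be realized with $X$ having a density.

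Theorem 2 answers the question left by [10]. If condition 3 fails, then for every rule and every rate some member of $D(F)$ has $R_n\ge R^*+\phi_n$ infinitely often. If it holds, a rate exists. No smoothness, convexity, closedness or noise condition is assumed. The last assertion of the theorem gives an exact criterion for slow rates, such as the powers of $1/\log n$.

Theorem 3 shows that a polynomial rate exists exactly when $p<\infty$ or no tree is shattered. It also shows that a polynomial rate obtained from a condition on $f$ always survives label noise. If $n^{-\alpha}$ is attainable on $D(F)$, then $\alpha_N\ge\alpha/(2\alpha+1)$, and this is sharp for $0<\alpha<1$.

Theorem 4 covers every Borel set of continuous functions from $\mathbb R^d$ to $[-1,1]$, in the topology of locally uniform convergence. Its criterion resembles that of Benedek and Itai [6] for a different, noiseless learning model.

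As an example, take a Hölder ball of order $\beta\le1$ on $[0,1]^d$. Points shattered with margin $\gamma$ are at least of order $\gamma^{1/\beta}$ apart, so $p\le d/\beta$. Grids of signed bumps in disjoint cubes give equality, and we recover the familiar exponent $\beta/(2\beta+d)$. If $d\ge2$ and the functions are also nondecreasing in one coordinate, the same argument applies to the other $d-1$ coordinates. Then $\alpha_N=\beta/(2\beta+d-1)$.

Parts a) and b) of Theorem 1 differ by a factor $\log^2 n$ in the sample size, and we do not know whether it can be removed. For $\pm1$-valued classes, the bounds of [8] and [11] have no such loss. Finally, our rules prove existence and are not claimed to be computable.

## II. Proofs

We begin with three lemmas. Trees with growing nodes, games and forbidden patterns come from [8]. Margins along a tree occur in [5], and voting over blocks of data in [8], [11]. Other borrowed ideas are credited where they are used.

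In a shattered tree every margin is less than 1. The sets along a branch are disjoint, since a repeated point could be assigned opposite signs. We may also skip from any node to a descendant along arbitrary edges, and a tree pruned in this way is still shattered.

The first lemma applies the randomization argument of [10] at one node after another.

*Lemma 1:* Fix a rule, and let $\phi$ and $\psi$ be rates.

a) If $F$ shatters a $\phi$-tree, then $(R_n-R^*)/\phi_n$ is unbounded for some member of $N(F)$.

b) Suppose that $F$ shatters a $\psi$-tree, that $\inf_m m\psi_m^2>0$, and that $\phi_{\lceil m\psi_m^2\rceil}=O(\psi_m)$. Then $(R_n-R^*)/\phi_n$ is unbounded for some member of $D(F)$.

*Proof:* We choose nodes $v_1,v_2,\dots$ below the root on one branch, with sets $S_i$, patterns $\sigma_i$ and sample sizes $n_i$. Put $a_1=\frac12$ and $a_{i+1}=a_i/(32n_i)$, and fix a point $x_0$ in the set at the root.

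Let $\mu_i$ spread mass $a_l$ uniformly over $S_l$ for each $l\le i$, and put the remaining mass at $x_0$. Define $\mu$ in the same way using all $l$. Since $n_i\sum_{l>i}a_l\le\frac1{16}$, samples of size $n_i$ from $\mu_i$ and $\mu$ can be coupled to coincide with probability at least $\frac{15}{16}$.

At stage $i$, the number $a_i$ is already known. We may choose $v_i$ at as large a depth $j$ as we please, below the edges selected so far.

a) Take $j\ge 8i^2/a_i$, and put $n_i=n(v_i)$ and $t_i=i\phi_{n_i}/a_i$. By (3),

$$t_i\le\gamma_{v_i},\qquad \frac{n_ia_it_i^2}{|S_i|}\le\frac{i^2}{a_ij}\le\frac18 .$$

Use the marginal $\mu_i$, with regression function $0$ at $x_0$, $t_l\sigma_l$ on $S_l$ for $l<i$, and $t_i\sigma$ on $S_i$. If two patterns $\sigma$ differ at one point only, the Hellinger affinity of the two laws of the data is

$$A=\Bigl(1-\frac{a_i}{|S_i|}\bigl(1-\sqrt{1-t_i^2}\,\bigr)\Bigr)^{n_i}\ge\frac78 .$$

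The two probabilities of a wrong sign at that point therefore add up to at least $A^2/2>\frac14$. Averaging over $\sigma$, we find a pattern $\sigma_i$ for which the expected fraction of $S_i$ receiving the wrong sign is at least $\frac18$.

The final distribution has marginal $\mu$ and regression function $t_i\sigma_i$ on each $S_i$, zero elsewhere. If $f\in F$ realizes the branch, this function equals $wf$ with $w=t_i/|f|$ on $S_i$ and $w=0$ elsewhere. So the distribution lies in $N(F)$. By the coupling and (1),

$$R_{n_i}-R^*\ge a_it_i/16=i\phi_{n_i}/16 .$$

b) Let $m=n(v_i)$ and $n_i=\lceil m\psi_m^2\rceil$. By the hypotheses and (3), taking $j$ large ensures that

$$|S_i|\ge16n_i,\qquad \gamma_{v_i}\ge i\phi_{n_i}/a_i .$$

Fix the positions of the $n_i$ observations. As their labels vary, the rule produces at most $2^{n_i}$ patterns on $S_i$. By Hoeffding's inequality, a uniformly random pattern is within Hamming distance $|S_i|/4$ of one of them with probability at most $2^{n_i}e^{-|S_i|/8}<\frac12$.

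Now draw the positions from $\mu_i$, which does not depend upon $\sigma_i$. For some $\sigma_i$, the fraction of wrong signs on $S_i$, minimized over all label sequences, has expectation at least $\frac18$. Take the marginal $\mu$ and a regression function $f\in F$ that realizes the branch. Whatever the values of $f$ may be,

$$R_{n_i}-R^*\ge a_i\gamma_{v_i}/16\ge i\phi_{n_i}/16 .\qquad\blacksquare$$

Let $\pi:(\mathbb R^d)^k\to\{-1,1\}^k$ be universally measurable. We say that $(\mu,f)$ *avoids $\pi$ at margin $\gamma$* if

$$\mu^k\{x:\ \pi_l(x)f(x_l)>\gamma\text{ for all }l\le k\}=0 .\tag{5}$$

*Lemma 2:* From $\pi$ and $m$ observations one can construct a classifier with the following property. Whenever $(\mu,f)$ avoids $\pi$ at margin $\gamma$, and the data have marginal $\mu$ and regression function $wf$ with $0\le w\le1$, its expected probability of error is at most

$$R^*+2\gamma+2\sqrt{k/m}\,\log(m+2).$$

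*Proof:* Put $T=m+1$. Given $x_1,\dots,x_T$, let $H$ consist of the $h\in\{-1,0,1\}^T$ such that

$$(h_{i_1},\dots,h_{i_k})\ne\pi(x_{i_1},\dots,x_{i_k})\quad\text{whenever } i_1<\dots<i_k .$$

We first replace the zeros in each $h$ by signs, using the halving argument of [2].

For $G\subseteq H$, let $s(G)$ count the index sets on which $G$ realizes all $\pm1$ patterns. The empty set counts when $G\neq\emptyset$. No set of size $k$ counts, so $s(H)\le(T+1)^k$. For a coordinate $t$, put $G_\pm=\{h\in G:h_t=\pm1\}$. A set counted by $G_+$ or $G_-$ omits $t$ and is counted by $G$. If both count it, then $G$ also counts its union with $\{t\}$. Hence

$$s(G)\ge s(G_+)+s(G_-).$$

Given $h\in H$, start with $G=H$ and run through $t=1,\dots,T$. Let $z_t$ be the sign with the larger $s(G_\pm)$, choosing $+1$ in a tie. If $h_t=-z_t$, reverse $z_t$ and replace $G$ by $G_{h_t}$. Each reversal at least halves $s(G)$, and $h$ remains in $G$. Thus there are at most $k\log_2(T+1)$ reversals, and their times determine $z$. The set $Z\subseteq\{-1,1\}^T$ of all resulting vectors therefore satisfies

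$$\log|Z|\le k\log^2(T+1)/\log 2 .\tag{6}$$

Each $h\in H$ agrees with some $z\in Z$ wherever $h$ is nonzero.

Next apply exponential weighting to the experts $Z$ [9, Theorem 2.2]. It gives predictions $q_t\in[-1,1]$, depending only upon $Z$ and $y_1,\dots,y_{t-1}$, such that for every label sequence

$$\sum_{t}\frac{1-q_ty_t}2\le\min_{z\in Z}\sum_t\frac{1-z_ty_t}2+\sqrt{\tfrac T2\log|Z|}.\tag{7}$$

Let the $(x_t,y_t)$ be independent observations, and write $\tilde f=wf$. By (5), the vector $h_t=\operatorname{sign}f(x_t)\,I_{[|f(x_t)|>\gamma]}$ lies in $H$ almost surely. Its extension $z$ depends upon the positions only, and $z_t\tilde f(x_t)<0$ forces $|\tilde f(x_t)|\le\gamma$. Insert this $z$ in (7) and take expectations. With (6), we obtain

$$\frac1T\sum_tE\,\frac{|\tilde f(x_t)|-q_t\tilde f(x_t)}2\le\gamma+\sqrt{k/m}\,\log(m+2).\tag{8}$$

To classify a point $x$, insert it at place $t$ among the $m$ observations and compute $q_t$, which does not require its label. Let $\bar q(x)$ be the average of these $T$ numbers, and output its sign. The left side of (8) equals $E\int\frac12(|\tilde f|-\bar q\tilde f)\,d\mu$. The integrand is nonnegative, and it is at least $|\tilde f|/2$ wherever the output has the wrong sign. The lemma follows from (1). ∎

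The next lemma obtains forbidden patterns from unlabeled data. Throughout, compositions and integrals of bounded universally measurable functions are universally measurable [7, Section 7.7].

*Lemma 3:* Let $F$ be admissible, and let integers $k(j,n)\ge1$ and numbers $\gamma(j,n)>0$ be given. Suppose that $F$ shatters no tree in which each node of depth $j$ has size $k(j,n)$ and margin $\gamma(j,n)$ for some $n$.

Then from any block of $b$ points one can form, in a universally measurable way, a finite list of $M_b$ *positions*. Each position $u$ has a level $j\le b$ and supplies maps $\pi_{u,n}$ on $k(j,n)$-tuples, one for each $n$. Call $u$ *good* for $(\mu,f)$ if $(\mu,f)$ avoids $\pi_{u,n}$ at margin $\gamma(j,n)$ for every $n$. For every $\mu$ and every $f\in F$,

$$P(\text{the list formed from }X_1,\dots,X_b\text{ contains a good position})\to1\quad\text{as } b\to\infty.$$

*Proof:* We use the measurable Gale–Stewart theorem [8, Theorems A.1 and B.1]. Suppose that the first player of an infinite alternating game moves in Polish spaces and the second in countable sets. Suppose also that the second player's winning set is coanalytic, and that each of his wins is settled after finitely many moves. Then either the first player has a winning strategy, or the second has a universally measurable winning strategy.

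Our trees require a single member of $F$ along an entire branch, and this is not settled after finitely many moves. We therefore unfold the game, as in [14, Section 21].

Every nonempty Polish space is a continuous image of $\mathbb N^{\mathbb N}$, so we may take $\Theta=\mathbb N^{\mathbb N}$. For each $j$, $n$ and $\sigma$, the Borel set

$$\{(x,\theta):\ \sigma_lf_\theta(x_l)>\gamma(j,n)\text{ for all }l\le k(j,n)\}$$

is the projection of a closed set $C(j,n,\sigma)$ of triples $(x,\theta,\omega)$ with $\omega\in\mathbb N^{\mathbb N}$. We call $\omega$ a witness.

In round $j$, Nature plays an integer $n_j$, a $k(j,n_j)$-tuple $x^j$, and an integer $c_j$. The integer $c_j$ codes an announcement of the first $j$ terms of each of $\theta,\omega^1,\dots,\omega^{j-1}$. The Statistician answers with an integer, read modulo $2^{k(j,n_j)}$ as a pattern $\sigma^j$. Nature *survives* round $j$ if some $\theta,\omega^1,\dots,\omega^{j-1}$ agree with all announcements so far and satisfy

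$$(x^i,\theta,\omega^i)\in C(i,n_i,\sigma^i),\qquad i<j .\tag{9}$$

The Statistician wins if Nature fails to survive some round. Survival is an analytic condition, so the theorem applies.

If Nature survives forever, her announcements determine $\theta$ and all the $\omega^i$. Since the sets $C$ are closed, (9) then holds for every $i$, and $f_\theta$ realizes every pattern played. A winning strategy for Nature would thus produce a shattered tree of the excluded kind. Its tuples would have distinct entries, because all patterns on them are realized. Hence the Statistician has a universally measurable winning strategy, which we fix.

A position of level $j$ consists of Nature's first $j-1$ moves together with $c_j$. Define $\pi_{u,n}(x)$ as the strategy's answer when Nature continues from $u$ with $(n,x,c_j)$. The list for a block contains all positions of level at most $b$ whose integers are at most $b$ and whose points are selected, by their indices, from the block.

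Fix $\mu$ and $f=f_\theta$, and draw $X_1,X_2,\dots$ from $\mu$. Countably many positions can be built from this sequence, and each uses finitely many terms. The later terms are independent of those used. Therefore, almost surely, the following holds for every such $u$ and every $n$: if the set in (5) for $\pi_{u,n}$ and $\gamma(j,n)$ has positive measure, then it contains a tuple of terms of the sequence.

Suppose that this event occurs and that none of these positions is good. Let Nature announce the true initial segments of $\theta$. At each position she can choose $n$ and a tuple from the sequence on which $f_\theta$ realizes the Statistician's answer. She then selects a witness, and announces its true initial segments in all later rounds. She survives forever against a winning strategy, which is impossible.

So a good position exists almost surely. It belongs to the list for all large $b$. ∎

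*Proof of Theorem 1:* Part a) is Lemma 1a).

For the other parts, split the data into three groups of size $m=\lfloor n/3\rfloor$. For each $b\le m$ with $M_b\le m$, divide the first group into $\lfloor m/b\rfloor$ disjoint *$b$-blocks*, and form their lists by Lemma 3. This gives at most $m^3$ positions. Any fixed $b$ is used for all large $n$. Fix a member of $N(F)$, with marginal $\mu$ and regression function $wf$.

b) Apply Lemma 3 with $k(j,n)=\lceil jn\phi_n^2\rceil$ and $\gamma(j,n)=j\phi_n$. For each position $u$, train the classifier of Lemma 2 on the second group, using $\pi_{u,n'}$. Select the classifier with the fewest errors on the third group. By Hoeffding's inequality, selection adds $O(\sqrt{(\log n)/n})$ to the expected error.

Choose $b$ so that a $b$-block yields a good position with probability at least $\frac12$. Conditioning on the first group, we get

$$R_n-R^*\le 2^{-\lfloor m/b\rfloor}+2b\phi_{n'}+2\sqrt{\frac{\lceil bn'\phi_{n'}^2\rceil}{m}}\,\log(m+2)+O\Bigl(\sqrt{\tfrac{\log n}{n}}\Bigr).$$

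Since $n'\phi_{n'}^2$ is bounded away from zero, $\phi_{n'}$ is at least a constant times $(\log n)/\sqrt n$. Each term is therefore $O(\phi_{n'})$.

c) Apply Lemma 3 with $k(j,n)=1$ and $\gamma(j,n)=1/n$. Attach to each position the classifier

$$g_u(x)=-\limsup_{l\to\infty}\pi_{u,l}(x).$$

If $u$ is good, then for $\mu$-almost every $x$ we have $\pi_{u,l}(x)f(x)\le1/l$ for all $l$. Hence $g_u=\operatorname{sign}f$ almost everywhere on $\{f\ne0\}$, and $g_u$ is a Bayes classifier.

Choose $\epsilon_n\to0$ with $n\epsilon_n^2/\log(n/\phi_n)\to\infty$. *Accept* $g_u$ if its error frequency on the second group is within $2\epsilon_n$ of the smallest one. Find the least $b$ for which at least a fraction $0.8-\epsilon_n$ of the $b$-blocks contain an accepted classifier. Take the first accepted classifier from each of these blocks, and output their majority vote. If there is no such $b$, output $1$.

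Let $\Delta_b$ be the least excess error in the list of one $b$-block. By Lemma 3 there is a least $b^*$ with $P(\Delta_{b^*}=0)\ge0.8$. Choose $\delta>0$ so small that

- $P(\Delta_b\le\delta)<0.8$ for every $b<b^*$;
- with probability greater than $0.9$, a $b^*$-block has no classifier with excess error in $(0,\delta]$.

By Hoeffding's inequality, there is a $c>0$ such that, outside an event of probability $O(n^3e^{-cn\epsilon_n^2})=o(\phi_n)$, two things hold. First, every error frequency is within $\epsilon_n$ of its conditional mean. Second, the block frequencies of the finitely many events just named are within $\epsilon_n$ of their probabilities.

Assume both, and let $n$ be large. Some candidate is a Bayes classifier. All Bayes candidates are accepted, and every accepted candidate has excess error at most $4\epsilon_n\le\delta$. It follows that the rule selects $b^*$. At least a fraction $0.7-2\epsilon_n>\frac12$ of all $b^*$-blocks contribute a Bayes classifier, so the majority vote is a Bayes classifier too. Hence $R_n-R^*=o(\phi_n)$. ∎

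*Proof of Theorem 2:* Assume 3. Increasing $\phi$ only strengthens (3), so we may suppose that $\phi_n\ge n^{-1/2}$. Theorem 1b) then gives 2, which implies 1.

Assume 1, with an attainable rate $\phi$ that we may take to be nonincreasing. Put

$$\psi_m=\max\bigl(m^{-1/4},\phi_{\lceil\sqrt m\rceil}\bigr).$$

Then $m\psi_m^2\ge\sqrt m$ and $\phi_{\lceil m\psi_m^2\rceil}\le\psi_m$. By Lemma 1b), $F$ shatters no $\psi$-tree. This is 3.

Finally, let $\phi$ be nonincreasing with $\phi_n\le C\phi_{n^2}$. Iteration bounds $\phi_n$ below by a constant times a negative power of $\log n$, so $n\phi_n^2\ge\sqrt n$ for large $n$. Also $\phi_l\le C\phi_n$ whenever $l\ge\sqrt n$. Thus $\phi_{n'}$ and $\phi_{\lceil n\phi_n^2\rceil}$ are both $O(\phi_n)$. Apply Theorem 1b), and Lemma 1b) with $\psi=\phi$. ∎

*Proof of Theorem 3:* Let $\phi_n=n^{-\alpha}$ and $q=1/\alpha-2$, so that $n\phi_n^2=\phi_n^{-q}$.

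Suppose that $q>p$. In a shattered $\phi$-tree we could lower each margin to $\phi_{n(v)}$ and obtain (4). Hence no $\phi$-tree is shattered. By Theorem 1b), $\alpha_D\ge\alpha_N\ge1/(2+p)$.

Suppose that $q<p$. Then $F$ shatters a tree satisfying (4) with some exponent $q'>q$. Given $j$ and a node of margin $\gamma$, put $n=\lceil(j/\gamma)^{1/\alpha}\rceil$. Then $j\phi_n\le\gamma$, and

$$jn\phi_n^2\le2j(j/\gamma)^q\le\gamma^{-q'}$$

once $\gamma$ is small enough in terms of $j$. Margins tend to zero with depth, so pruning yields a shattered $\phi$-tree. By Theorem 1a), $\alpha_N\le1/(2+p)$.

If $\alpha>1/p$, put $\psi_m=m^{-\alpha/(2\alpha+1)}$. Its exponent exceeds $1/(2+p)$, so $F$ shatters a $\psi$-tree by the preceding paragraph. Since $(m\psi_m^2)^{-\alpha}=\psi_m$, Lemma 1b) shows that $n^{-\alpha}$ is not attainable on $D(F)$. Hence $\alpha_D\le1/p$.

For the last assertion, fix $p\in(1,\infty)$ and distinct points $z_1,z_2,\dots$. Consider functions that vanish off these points. Let $F_1$ contain those with $f(z_i)\in[-i^{-1/p},1]$ for all $i$, and $F_2$ those with $f(z_i)\in\{-i^{-1/p},1\}$ for all $i$.

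The two classes shatter the same trees, and both have $V(\cdot,\gamma)\le\gamma^{-p}$. At depth $j$ we may use the set $\{z_i:m_j<i\le2m_j\}$ with margin $(3m_j)^{-1/p}$, for large and rapidly increasing $m_j$. Therefore both classes have dimension $p$.

Since $D(F_1)=N(F_1)$, the first class has $\alpha_D=1/(2+p)$. For $F_2$, predict $-1$ at $x$ exactly when $(x,-1)$ has been observed. With $\mu_i=\mu(\{z_i\})$, and using $\mu_ie^{-n\mu_i/2}\le1/n$,

$$R_n-R^*\le\sum_i i^{-1/p}\mu_ie^{-n\mu_i/2}\le\frac1n\sum_{i\le n}i^{-1/p}+n^{-1/p}=O(n^{-1/p}).$$

So the second class has $\alpha_D=1/p$. ∎

*Proof of Theorem 4:* Fix a rate $\phi$. Call a class $G$, or a set of parameters describing it, *small* if there is an integer $j$ with

$$V(G,j\phi_n)<jn\phi_n^2\quad\text{for all }n .\tag{10}$$

We claim that $F$ shatters no $\phi$-tree if and only if it is a countable union of small classes.

Let $F=\bigcup_iG_i$ with each $G_i$ small, and consider any $\phi$-tree. By (3) and (10), $G_i$ misses a pattern at every sufficiently deep node. Choose a branch that takes a pattern missed by $G_1$, later a pattern missed by $G_2$, and so on. No member of $F$ realizes this branch.

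For the converse we use a standard kernel argument (cf. [15]). Let $O$ be the union of all open subsets of $\Theta$ that are countable unions of small sets. By separability, $O$ is itself such a union. Suppose that $K=\Theta\setminus O$ is nonempty. If an open set $U$ meets $K$, then $U\cap K$ is not small, since otherwise $U\subseteq O$.

Given such a $U$ and a depth $j$, we thus find an $n$ and a set $S$ with $|S|\ge jn\phi_n^2$ on which each pattern $\sigma$ is realized, with margin $j\phi_n$, by some $\theta_\sigma\in U\cap K$. By joint continuity there are a radius $\rho>0$ and open sets $U_\sigma\ni\theta_\sigma$ such that, for all parameters in $U_\sigma$, these strict inequalities hold throughout the balls of radius $\rho$ about the points of $S$. Take $U_\sigma$ with closure in $U$ and with diameter at most $1/j$ in a complete metric.

Start with $U=\Theta$ and $j=1$, and repeat the construction in each $U_\sigma$ at the next depth. By completeness, the open sets along any branch have a common point. So $F$ shatters a $\phi$-tree, and the claim is proved.

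A small class has $V(G,\gamma)<\infty$ for all $\gamma>0$. Conversely, let $G_1,G_2,\dots$ have this property, and choose $\phi_n\to0$ so slowly that, for each $i$, $V(G_i,\phi_n)<n\phi_n^2$ for all large $n$. Then (10) holds for $G_i$ as soon as $j\phi_n\ge1$ for the finitely many remaining $n$. The first assertion now follows from Theorem 2.

For $\phi_n=n^{-1/(2+q)}$ with $q>0$, a class is small exactly when $V(G,\gamma)=O(\gamma^{-q})$. The proof of Theorem 3 shows that a $\phi$-tree is shattered when $q<p$ and not when $q>p$. This gives the formula for $p$.

Finally, the claim and its proof show that if $F$ shatters a $\phi$-tree, then it shatters one in which (2) holds on a ball about each point. The balls along a branch are disjoint, because an overlap could be assigned opposite signs. In Lemma 1, replace every atom by the uniform distribution on its ball, and convert a classifier into a pattern by taking its majority sign on each ball. A wrong majority sign means that at least half of the ball is misclassified. Both arguments therefore go through with their lower bounds halved, and $X$ now has a density. ∎
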